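# Distributed Output-Feedback Control for Linear Multichannel Systems with Lipschitz Local Policies over Switching Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stabilization of a linear multichannel plant by agents that transmit only state estimates and do not know one another's inputs or feedback laws. Zhao, Yang, Chen, and Parisini proved exponential convergence for constant gains on a fixed undirected graph, assuming that a reduced matrix is Hurwitz. We add a private buffer and an unsynchronized timer to their observer. The resulting linear time-varying scheme converges exponentially on unknown, unbalanced, arbitrarily switching, strongly connected digraphs, and it tolerates sufficiently short losses of connectivity. It covers every gain family of their theorem. If the plant is jointly detectable, which is necessary, the scheme can also be tuned to any family of uniformly globally Lipschitz time-varying policies that is uniformly exponentially stabilizing under state feedback. Two counterexamples complete the result. Linear time-invariant diffusive observers of any order cannot give the same guarantee, and no causal observer can dispense with a limit on the length of outages.

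## I. Introduction

In a multichannel system, several agents sense and actuate one plant, each through its own channel. Without communication, fixed modes can prevent stabilization by linear time-invariant (LTI) controllers [2], although time-varying controllers remove some of them [3]. With communication, each agent can maintain a state estimate and feed it back. Its observer must then cope with the inputs of the other agents.

The designs in [4], [5] work on fixed digraphs but place the aggregate feedback matrix in every observer. Kim, Lee, and Shim [6] avoid this on undirected graphs by multiplying the local input by the number of agents, so that the blended dynamics [7] form a centralized observer. They treat linear feedback and point to a dwell time when the network changes repeatedly. Cao and Yin [8] obtain separation for linear and sliding-mode controllers on undirected graphs under collective strong detectability.

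The closest work is that of Zhao, Yang, Chen, and Parisini [1], which builds on the unknown-input observers of [9]. Each agent estimates a quotient of the state independently of the remote inputs and uses consensus on the remaining loss subspace. Theorem 1 of [1] gives exponential convergence for a compact family of constant gains. It requires a fixed connected undirected graph, a large consensus gain, and a Hurwitz matrix $A_{\rm com}$ that couples the plant with the common estimation error. The last condition is enforced by a search that may be inconclusive, and nonlinear policies are left open.

Both [1] and [6] rely on consensus giving equal weight to all agents. On an unbalanced digraph the weights are unequal, and under switching they depend on the future of the graph. For a fixed digraph one can compensate with the left eigenvector of the Laplacian [10]. Push-sum and surplus methods [11], [12] allow switching, but transmit additional variables and use knowledge of out-neighbors.

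This paper uses a different mechanism. Each agent accumulates its own contribution and releases it during short intervals in which it ignores its neighbors in the common-error directions. The contributions are as follows.

First, Theorem 1 extends the convergence guarantee of [1] to unknown switching digraphs and globally Lipschitz time-varying policies. It assumes a uniformly exponentially stable reduced loop, and strong connectivity apart from sufficiently short outages. The messages and the quotient decoupling of [1] are unchanged, and no dwell time, balance condition, or common clock is used.

Second, for policies that are uniformly exponentially stabilizing under state feedback, the reduced condition can be met exactly when the plant is jointly detectable. One linear matrix inequality (LMI), independent of the policies, then gives the injection gain.

Third, we give a plant and a compact family of stabilizing gains for which every LTI diffusive observer network fails, even if the graph is complete except for one arc at a time. We also show that some limit on outages is necessary for every causal observer.

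Section II states the problem, and Section III proves the main theorem. Section IV treats synthesis, Section V gives the counterexamples, and Section VI concludes.

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\operatorname{He}(M)=M+M^\top$. A signal written without its agent index is the stack of the local signals, for example $r=\operatorname{col}(r_1,\dots,r_N)$. We set $\operatorname{osc}r=\max_{i,j}\|r_i-r_j\|$. An $N\times N$ matrix acts on such stacks blockwise. It is stochastic if it is nonnegative with unit row sums, and then it does not increase $\operatorname{osc}$. For a fixed rate $\lambda>0$, let
$$|f|_t=\operatorname*{ess\,sup}_{0\le s\le t}\mathrm e^{\lambda s}\|f(s)\|.$$
Differential equations are understood in the sense of Carathéodory.

### B. Problem Formulation

The plant is
$$\dot x=Ax+\sum_{i=1}^N B_iu_i,\qquad y_i=C_ix,\qquad i\in\mathbf N=\{1,\dots,N\},\tag{1}$$
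with $x\in\mathbb R^n$ and $N\ge2$. As in [1], agent $i$ acts within the image of a prescribed matrix $Z_i=B_iR_i$. Let $Z=[Z_1\ \cdots\ Z_N]$ and $C=\operatorname{col}(C_1,\dots,C_N)$.

Agent $i$ receives the estimate of agent $j$ with a measurable weight $a_{ij}(t)\in[0,1]$, where $a_{ii}=0$.

**Assumption 1.** There are $\underline a>0$ and $T\ge0$ such that, for every nonempty proper subset $\mathbf I\subset\mathbf N$ and all $t\ge s\ge0$,
$$\int_s^t\sum_{i\notin\mathbf I,\ j\in\mathbf I}a_{ij}(r)\,dr\ge\underline a\,(t-s-T).\tag{2}$$

Arbitrary switching among unweighted strongly connected digraphs satisfies (2) with $\underline a=1$ and $T=0$. If $T>0$, the graph may be disconnected at every instant.

The local policies are
$$u_i=R_ih_i(t,\hat x_i),\tag{3}$$
where $h=\operatorname{col}(h_1,\dots,h_N)$ belongs to a nonempty family $\mathcal H$. Throughout, each $h_i$ is measurable in $t$, satisfies $h_i(t,0)=0$, and is globally Lipschitz in its second argument with one constant $\ell$ for all $t$ and all $h\in\mathcal H$.

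The observer of agent $i$ may use $u_i$, $y_i$, and $\sum_ja_{ij}(\hat x_j-\hat x_i)$. We seek one set of observers such that
$$x(t)\to0,\qquad e_i(t):=x(t)-\hat x_i(t)\to0,\quad i\in\mathbf N,\tag{4}$$
for all initial conditions, all $h\in\mathcal H$, and all admissible graphs.

## III. Distributed Output-Feedback Control

### A. Geometric Observer–Controller Design

Choose orthogonal matrices $[W_i\ M_i]$ and injections $L_i$ such that
$$M_i^\top(A+L_iC_i)=\bar A_iM_i^\top,\quad \bar A_i\text{ is Hurwitz},\quad M_i^\top Z_j=0\ \ (j\ne i).\tag{5}$$
In [1], [9], $\operatorname{Im}W_i$ is the smallest subspace with these properties. Any choice satisfying (5) is allowed here, including $W_i=I_n$, so (5) does not restrict the plant.

Let $U$ be an orthonormal basis matrix of $\mathscr S=\bigcap_i\operatorname{Im}W_i$, and set
$$n_s=\dim\mathscr S,\qquad Q=I_n-UU^\top,\qquad \Pi_i=W_iW_i^\top-UU^\top .$$
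The $\Pi_i$ are orthogonal projections whose images intersect trivially. The observer of [1] is
$$\dot{\hat x}_i=A\hat x_i+L_i(C_i\hat x_i-y_i)+B_iu_i+\rho W_iW_i^\top\sum_ja_{ij}(\hat x_j-\hat x_i).\tag{6}$$
We change only its component in $\mathscr S$.

Fix $0<\varepsilon\le1/(2N+1)$. The timer of agent $i$ fires at times $t_i^l$, $l\in\mathbb Z$, with
$$\varepsilon+2i\varepsilon^2\le t_i^{l+1}-t_i^l\le\varepsilon+(2i+1)\varepsilon^2 .\tag{7}$$
The offsets between timers are arbitrary, and each timer may drift within (7). We call $[t_i^l,t_i^l+\varepsilon^2)$ a *hold* of agent $i$. Let $\chi_i(t)=1$ during its holds and $\chi_i(t)=0$ otherwise.

With a private buffer $w_i\in\mathbb R^{n_s}$, the proposed observer is
$$\begin{aligned}
\dot{\hat x}_i={}&A\hat x_i+Q\big[L_i(C_i\hat x_i-y_i)+B_iu_i\big]+\rho\chi_iUw_i\\
&+\rho\big(W_iW_i^\top-\chi_iUU^\top\big)\sum_ja_{ij}(\hat x_j-\hat x_i),\\
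\dot w_i={}&-\rho\chi_iw_i+F_i(C_i\hat x_i-y_i)+\theta U^\top B_iu_i .
\end{aligned}\tag{8}$$
The gain $F=[F_1\ \cdots\ F_N]$ and the scalar $\theta$ are chosen in Section IV. Define
$$A_F=U^\top AU+FCU .$$
If $\mathscr S=0$, then (8) is (6).

An agent that holds alone is the only leader in the directions of $\mathscr S$. The network therefore adopts what it releases with weight almost one, whatever the graph. Simultaneous holds can spoil this, but the unequal periods in (7) make them rare. Adding local contributions in turn is familiar from incremental optimization [13], and schedules that tolerate unknown offsets go back to the collision channel of Massey and Mathys [14].

### B. Consensus and Release Estimates

Consider the two flows
$$\dot r_i=\rho\sum_ja_{ij}(r_j-r_i),\tag{9}$$
$$\dot\xi_i=\rho P_i\sum_ja_{ij}(\xi_j-\xi_i),\qquad\xi_i\in\operatorname{Im}P_i,\tag{10}$$
where the $P_i$ are orthogonal projections with $\bigcap_i\operatorname{Im}P_i=0$. Convergence of such flows is known [15]–[17], and projected consensus has been used for estimation on switching digraphs [18]. We prove the uniform version needed here.

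**Lemma 1.** Let Assumption 1 hold with $\rho T\le1$. There are $k\ge1$ and $\mu\in(0,1]$, depending only on $N$, $\underline a$, and the $P_i$, such that for $t\ge s$:

(a) $\operatorname{osc}r(t)\le k\mathrm e^{-\mu\rho(t-s)}\operatorname{osc}r(s)$;

(b) $\max_i\|\xi_i(t)\|\le k\mathrm e^{-\mu\rho(t-s)}\max_i\|\xi_i(s)\|$.

*Proof.* Rescale time so that $\rho=1$ and $T\le1$. Put $\delta=1+N/\underline a$ and $\Delta=(N-1)\delta$. On an interval of length $\delta$, the integral in (2) is at least $N$.

(a) The transition matrix of (9) is stochastic. Let $r(t)$ be one of its columns, started at time $s$, and let $\tilde r=\mathrm e^{(N-1)(t-s)}r$. Then
$$\dot{\tilde r}_i\ge\sum_ja_{ij}\tilde r_j\ge0 .$$
The set $\mathbf I=\{j:\tilde r_j\ge1\}$ is nonempty. If it is proper at some time, then $\sum_{i\notin\mathbf I}\tilde r_i\ge N$ after a further time $\delta$, so the set has grown. Hence all entries of the transition matrix are at least $p=\mathrm e^{-(N-1)\Delta}$ at time $s+\Delta$. By stochasticity this remains true afterwards. Each interval of length $\Delta$ thus contracts $\operatorname{osc}$ by the factor $1-Np$.

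(b) The functions $V_i=\|\xi_i\|^2$ satisfy
$$\dot V_i=\sum_ja_{ij}(V_j-V_i)-\sum_ja_{ij}\|\xi_j-\xi_i\|^2 .$$
Thus $\max_iV_i$ is nonincreasing, and the entrywise bound from (a) gives
$$\max_iV_i(s+2\Delta)\le\max_iV_i(s)-pE,\qquad E=\int_s^{s+\Delta}\sum_{i,j}a_{ij}\|\xi_j-\xi_i\|^2 .$$

Let $b=\int_s^{s+\Delta}\sum_{i,j}a_{ij}\|\xi_j-\xi_i\|$, so that $b\le N\sqrt{\Delta E}$. Every difference $\xi_j-\xi_i$ moves by at most $b$ on this interval. A pair with $\int_s^{s+\Delta}a_{ij}\ge1/N$ therefore satisfies $\|\xi_j(s)-\xi_i(s)\|\le(N+1)b$. Every cut contains such a pair, so $\operatorname{osc}\xi(s)\le N^2b$.

Since the images intersect trivially, $\operatorname{osc}$ is a norm on $\prod_i\operatorname{Im}P_i$. Hence $\max_iV_i(s)\le cE$, where $c\geq 1$ depends only on $N$, $\underline a$, and the $P_i$. Each interval of length $2\Delta$ contracts $\max_iV_i$ by the factor $1-p/c$. ∎

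From now on, $k$ and $\mu$ are chosen to work both for $P_i=\Pi_i$ and for the scalar families in which one $P_j$ is $0$ and all others are $1$. We impose
$$\rho\ge\frac{2}{\mu\varepsilon^2}\ln\frac k\varepsilon,\qquad\rho T\le1 .\tag{11}$$
The first inequality says that $k\mathrm e^{-\mu\rho\varepsilon^2/2}\le\varepsilon$. The second is vacuous when $T=0$.

Let $\Psi(t,s)$ be the stochastic transition matrix of $\dot r_i=\rho(1-\chi_i)\sum_ja_{ij}(r_j-r_i)$. Define
$$\phi_j(t,s)=\exp\Big(-\rho\int_s^t\chi_j\Big),\qquad K_{ij}(t,s)=\int_s^t\Psi_{ij}(t,r)\,\rho\chi_j(r)\phi_j(r,s)\,dr .\tag{12}$$
The kernel $K_{ij}(t,s)$ is the fraction of a contribution buffered by agent $j$ at time $s$ that has reached agent $i$ at time $t$.

**Lemma 2.** Under Assumption 1, (7), and (11):

(a) If $t\ge s+3\varepsilon$, then $\phi_j(t,s)\le\varepsilon$ and $\operatorname{osc}(\Psi(t,s)r)\le\varepsilon\operatorname{osc}r$ for every $r$.

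(b) We have $0\le K_{ij}\le1$, and there is $c_N$, depending only on $N$, such that
$$\int_0^t\mathrm e^{-(t-s)}\big(1-K_{ij}(t,s)\big)\,ds\le c_N\varepsilon\qquad\text{for all }t\ge0 .\tag{13}$$

*Proof.* (a) The gaps in (7) are at most $2\varepsilon$. An interval of length $3\varepsilon$ thus contains a complete hold of each agent, which bounds $\phi_j$.

An interval of length $\varepsilon$ meets at most one hold per agent. Its hold-free part consists of at most $N+1$ intervals, of total length at least $\varepsilon-N\varepsilon^2\ge(N+1)\varepsilon^2$. One of them has length at least $\varepsilon^2$, and Lemma 1(a) applies on it.

(b) The density $\rho\chi_j(r)\phi_j(r,s)$ is nonnegative with mass at most one, and $0\le\Psi_{ij}\le1$. Hence $0\le K_{ij}\le1$.

Call a hold of $j$ *clean* if it meets no hold of another agent. Call $s$ *good* if $\chi_j(s)=0$ and the next hold of $j$ is clean. Let $s$ be good, and let $r$ lie in the first half of that hold. Until the hold ends, the functions $1-\Psi_{ij}(\cdot,r)$, $i\in\mathbf N$, solve (10) with $P_j=0$ and all other $P_i=1$. By Lemma 1(b), they are at most $\varepsilon$ at the end of the hold. By stochasticity they stay at most $\varepsilon$. The first half of the hold carries mass $1-\mathrm e^{-\rho\varepsilon^2/2}\ge1-\varepsilon$. Therefore
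$$K_{ij}(t,s)\ge(1-\varepsilon)^2\qquad\text{if }s\text{ is good and }t\ge s+3\varepsilon .$$

It remains to measure the times in a unit interval that are not good. The holds of $j$ occupy at most $2\varepsilon$ of that interval. Every other such time lies within $2\varepsilon$ before the start of an unclean hold, and these starts lie in an interval of length $2$.

Fix $i'\ne j$ and count the pairs $(l,m)$ with $t_j^l$ in this longer interval and $|t_j^l-t_{i'}^m|<\varepsilon^2$.

- Suppose that $l-m$ is fixed. By (7), $t_j^l-t_{i'}^m$ is monotone in $l$, with steps of size at least $\varepsilon^2$. So there are at most two pairs for each value of $l-m$.
- For two pairs $(l,m)$ and $(l',m')$, both $|l'-l|$ and $|m'-m|$ are at most $3/\varepsilon$. By (7), $t_j^{l'}-t_j^l$ differs from $(l'-l)\varepsilon$ by at most $3(2N+1)\varepsilon$. The same holds for $t_{i'}^{m'}-t_{i'}^m$ and $(m'-m)\varepsilon$. The two time differences agree within $2\varepsilon^2$, so $|(l'-m')-(l-m)|\le6(2N+1)+1$.

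The number of unclean holds under consideration is thus bounded in terms of $N$ alone. The times that are not good consequently have measure at most $c_N'\varepsilon$ in each unit interval. The integral in (13) is at most $3\varepsilon+2\varepsilon+c_N'\varepsilon\sum_{l\ge0}\mathrm e^{-l}$. ∎

### C. Closed-loop Stability Analysis

Write $f_i=B_iu_i$ and $\bar f=\sum_if_i$. Decompose the errors as
$$e_i=U\sigma_i+\xi_i+M_i\zeta_i,\qquad\sigma_i=U^\top e_i,\quad\xi_i=\Pi_ie_i,\quad\zeta_i=M_i^\top e_i .$$
Suppose that $f_i\in\operatorname{Im}Z_i$. Subtracting (8) from (1) and using (5) gives
$$\dot\zeta_i=\bar A_i\zeta_i,\tag{14a}$$
$$\dot\xi_i=\rho\Pi_i\sum_ja_{ij}(\xi_j-\xi_i)+\Pi_i\Big[(A+L_iC_i)e_i+\bar f-f_i+\rho\sum_ja_{ij}M_j\zeta_j\Big],\tag{14b}$$
$$\dot\sigma_i=\rho(1-\chi_i)\sum_ja_{ij}(\sigma_j-\sigma_i)-\rho\chi_iw_i+g_i,\tag{14c}$$
$$\dot w_i=-\rho\chi_iw_i+v_i,\tag{14d}$$
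where
$$g_i=U^\top(Ae_i+\bar f),\qquad v_i=-F_iC_ie_i+\theta U^\top f_i .$$
By (14a), the quotient errors remain independent of all inputs. The next result shows that the other errors follow one equation that does not involve the graph, up to a small perturbation.

**Proposition 1.** Let $\lambda>0$ be such that every $\bar A_i+\lambda I$ is Hurwitz, and let
$$\varepsilon\le\varepsilon_0:=\min\{1/(2N+1),\,1/(5\lambda)\}.$$
Suppose that Assumption 1, (7), and (11) hold. For any measurable, locally bounded inputs with $f_i\in\operatorname{Im}Z_i$, there are signals $q$ and $\eta=\operatorname{col}(\eta_0,\dots,\eta_N)$ with $\|q(0)\|\le\|e(0)\|$ such that
$$e_i=Uq+\eta_i,\qquad\dot q=A_Fq+(1-\theta)U^\top\bar f+\eta_0,\tag{15}$$
$$|\eta|_t+|w|_t\le c_0\big[\|e(0)\|+\|w(0)\|+\varepsilon(|e|_t+|f|_t)\big]\qquad\text{for all }t\ge0 .\tag{16}$$
The constant $c_0$ depends only on the plant, the matrices in (5), $F$, $\theta$, $\lambda$, and $\underline a$.

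*Proof.* Denote the bracket in (16) by $b_t$. We write $\lesssim$ for inequality up to a constant with the dependence stated for $c_0$. Note that $|g|_t+|v|_t\lesssim|e|_t+|f|_t$.

*Step 1: the errors outside $\mathscr S$.* By (14a), $|\zeta|_t\lesssim\|e(0)\|$. Since $\varepsilon\le1/5$, (11) gives $\mu\rho\ge2/\varepsilon^2$, and hence $\mu\rho-\lambda\ge\mu\rho/2\ge1/\varepsilon$. The forcing in (14b) lies in $\operatorname{Im}\Pi_i$. Variation of constants and Lemma 1(b) yield
$$|\xi|_t\lesssim\|e(0)\|+\frac{|e|_t+|f|_t+\rho|\zeta|_t}{\mu\rho-\lambda}\lesssim b_t .$$

*Step 2: buffers and disagreement.* For $\tau\ge s$, the solution of (14c)–(14d) is
$$\begin{aligned}
w_i(\tau)={}&\phi_i(\tau,s)w_i(s)+\int_s^\tau\phi_i(\tau,r)v_i(r)\,dr,\\
\sigma_i(\tau)={}&\sum_j\big[\Psi_{ij}(\tau,s)\sigma_j(s)-K_{ij}(\tau,s)w_j(s)\big]\\
&+\int_s^\tau\sum_j\big[\Psi_{ij}(\tau,r)g_j(r)-K_{ij}(\tau,r)v_j(r)\big]dr .
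\end{aligned}\tag{17}$$
Take $s=\max\{0,\tau-3\varepsilon\}$, multiply by $\mathrm e^{\lambda\tau}$, and take the supremum over $\tau\le t$. Since $\mathrm e^{3\lambda\varepsilon}\le2$, Lemma 2 gives
$$|w|_t\le2\varepsilon|w|_t+c\,b_t,\qquad|\operatorname{osc}\sigma|_t\le2\varepsilon|\operatorname{osc}\sigma|_t+c\,(|w|_t+b_t),$$
with $c\lesssim1$. As $2\varepsilon\le2/5$, we obtain $|w|_t+|\operatorname{osc}\sigma|_t\lesssim b_t$. Together with Step 1, this gives $|\operatorname{osc}g|_t\lesssim b_t$.

*Step 3: the common error.* Let $\nu=\lambda+1$ and define
$$q(\tau)=\int_0^\tau\mathrm e^{-\nu(\tau-r)}\Big(g_1+\nu\sigma_1-\sum_jv_j\Big)(r)\,dr .$$
The pair $\mathrm e^{\nu\tau}(\sigma,w)$ solves (14c)–(14d) with $(g,v)$ replaced by $\mathrm e^{\nu\tau}(g+\nu\sigma,\ v+\nu w)$. Apply (17) to this pair with $s=0$, and use $\sum_j\Psi_{ij}=1$. This gives
$$\begin{aligned}
\sigma_i(\tau)-q(\tau)={}&\mathrm e^{-\nu\tau}\sum_j\big[\Psi_{ij}(\tau,0)\sigma_j(0)-K_{ij}(\tau,0)w_j(0)\big]\\
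&+\int_0^\tau\mathrm e^{-\nu(\tau-r)}\sum_j\Big\{\Psi_{ij}\big[g_j-g_1+\nu(\sigma_j-\sigma_1)\big]\\
&\hspace{7em}-\nu K_{ij}w_j+(1-K_{ij})v_j\Big\}\,dr,
\end{aligned}$$
where the kernels in the integral are evaluated at $(\tau,r)$.

Multiply by $\mathrm e^{\lambda\tau}$, which turns the weight into $\mathrm e^{-(\tau-r)}\mathrm e^{\lambda r}$. Step 2 bounds the contributions of the first two terms in braces by a multiple of $b_t$. By (13), the last term contributes at most $Nc_N\varepsilon|v|_t$. Hence $|\sigma_i-q|_t\lesssim b_t$.

Finally, set
$$\eta_i=U(\sigma_i-q)+\xi_i+M_i\zeta_i,\qquad\eta_0=\nu(\sigma_1-q)+U^\top A\eta_1+\sum_jF_jC_j\eta_j .$$
Substituting $e_j=Uq+\eta_j$ into $\dot q=\nu(\sigma_1-q)+g_1-\sum_jv_j$ gives (15). The bounds above give (16). ∎

Setting $\eta=0$ in (15) leads to the reduced loop for $\tilde x=\operatorname{col}(x,q)$:
$$\dot x=Ax+Zh(t,x-Uq),\qquad\dot q=A_Fq+(1-\theta)U^\top Zh(t,x-Uq).\tag{18}$$

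**Assumption 2.** There are $k_0\ge1$ and $\alpha>0$ such that, for every $h\in\mathcal H$, all solutions of (18) satisfy $\|\tilde x(t)\|\le k_0\mathrm e^{-\alpha(t-s)}\|\tilde x(s)\|$ for $t\ge s\ge0$.

Section IV shows that this assumption contains the hypothesis of [1]. It also shows how to meet it for any detectable plant and any uniformly exponentially stabilizing family.

**Theorem 1.** Consider (1) with the policies (3) and the observer (8), and let Assumption 2 hold. Fix $\underline a>0$ and $\lambda\in(0,\alpha)$ such that every $\bar A_i+\lambda I$ is Hurwitz. There are $\varepsilon^*>0$ and $c^*>0$ with the following property. If $0<\varepsilon\le\varepsilon^*$ and $(\rho,T)$ satisfies (11), then
$$\|\operatorname{col}(x,e,w)(t)\|\le c^*\mathrm e^{-\lambda(t-s)}\|\operatorname{col}(x,e,w)(s)\|,\qquad t\ge s\ge0,\tag{19}$$
for all initial conditions, every $h\in\mathcal H$, all timers satisfying (7), and every graph satisfying Assumption 1 with the constants $\underline a$ and $T$.

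In particular, every sufficiently large $\rho$ works for arbitrary switching among all unweighted strongly connected digraphs on $\mathbf N$.

*Proof.* The closed loop is globally Lipschitz in its state. Solutions thus exist for all time, and the norms below are finite. The hypotheses and their constants are preserved by forward time shifts, so we take $s=0$.

By (15), $\hat x_i=x-Uq-\eta_i$. Hence $\tilde x$ solves (18) with an additive perturbation bounded by a constant times $\|\eta\|$. This constant and the Lipschitz constant of (18) are uniform over $\mathcal H$.

Choose $\Theta>0$ with $k_0\mathrm e^{-(\alpha-\lambda)\Theta}\le1/2$. For $\tau\ge\Theta$, compare $\tilde x$ with the solution of (18) that agrees with it at time $\tau-\Theta$. Assumption 2 and Gronwall's inequality give
$$\mathrm e^{\lambda\tau}\|\tilde x(\tau)\|\le\tfrac12\mathrm e^{\lambda(\tau-\Theta)}\|\tilde x(\tau-\Theta)\|+c\,|\eta|_\tau .$$
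For $\tau<\Theta$, comparison from time $0$ gives the bound $k_0\|\tilde x(0)\|+c|\eta|_\tau$. Therefore
$$|\tilde x|_t\le2k_0\|\tilde x(0)\|+2c|\eta|_t .$$
Both $\|e\|$ and $\|f\|$ are bounded by a constant times $\|\tilde x\|+\|\eta\|$. Thus there is $\gamma$, independent of $h$, $\varepsilon$, $\rho$, the timers, and the graph, such that
$$|x|_t+|e|_t+|f|_t\le\gamma\big(\|\tilde x(0)\|+|\eta|_t\big).\tag{20}$$

Set $\varepsilon^*=\min\{\varepsilon_0,\,1/(2c_0\gamma)\}$. Substituting (20) into (16) yields
$$\tfrac12|\eta|_t+|w|_t\le c_0\big(\|e(0)\|+\|w(0)\|\big)+\tfrac12\|\tilde x(0)\| .$$
Since $\|\tilde x(0)\|\le\|x(0)\|+\|e(0)\|$, this inequality and (20) prove (19). ∎

**Remark 1.** The unmodified observer (6) satisfies the same conclusion, with $w$ omitted, in two cases. The first is $\mathscr S=0$, where (8) is (6). The second is a graph that is balanced at all times, meaning $\sum_ja_{ij}=\sum_ja_{ji}$, with Assumption 2 taken for $\theta=1/N$ and $F_i=U^\top L_i/N$.

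In the second case, (14a) and (14b) are unchanged, and
$$\dot\sigma_i=\rho\sum_ja_{ij}(\sigma_j-\sigma_i)+g_i-Nv_i .$$
Lemma 1(a) gives $|\operatorname{osc}\sigma|_t\lesssim b_t$. By balance, $q=\frac1N\sum_i\sigma_i$ satisfies $\dot q=\frac1N\sum_ig_i-\sum_iv_i$. Hence (15) and (16) hold, and the proof of Theorem 1 applies. This answers the question on nonlinear policies in [1] for the globally Lipschitz case, under Assumption 2.

**Remark 2.** Observer (8) needs $n_s$ extra states and distinct timer labels. The gain (11) covers all admissible graphs at once, and we do not claim that it is smaller than the bound of [1] on a given undirected graph. As in [1], the design is done offline from the plant model. Inputs and policies are not transmitted, but no protection against inference from the estimates is asserted.

## IV. Observer–Controller Synthesis

### A. Compact Families of Constant Gains

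For $h(t,x)=Hx$, the hypothesis of [1, Theorem 1] is that
$$A_{\rm com}(H,L)=\begin{bmatrix}A+ZH&-ZHU\\[2pt] \frac{N-1}NU^\top ZH&\ U^\top AU+\frac1N\sum_iU^\top L_iC_iU-\frac{N-1}NU^\top ZHU\end{bmatrix}$$
is Hurwitz for every $H$ in a compact set.

**Corollary 1.** Under this hypothesis, the conclusion of Theorem 1 holds with $\theta=1/N$ and $F_i=U^\top L_i/N$.

*Proof.* With these choices, (18) reads $\dot{\tilde x}=A_{\rm com}(H,L)\tilde x$. The solution $P_H\succ0$ of $\operatorname{He}(P_HA_{\rm com})=-I$ is continuous in $H$. Compactness then gives uniform constants $k_0$ and $\alpha$. ∎

Every gain family certified in [1] can therefore be used on the networks of Theorem 1. The matrices $A+ZH$ need not be Hurwitz.

### B. Separate Design of Observer and Policies

The choice $\theta=1$ removes the policies from the equation for $q$ in (18).

**Corollary 2.** Suppose that there are $k_1,\alpha_1>0$ such that, for every $h\in\mathcal H$, the solutions of $\dot x=Ax+Zh(t,x)$ satisfy $\|x(t)\|\le k_1\mathrm e^{-\alpha_1(t-s)}\|x(s)\|$ for $t\ge s\ge0$.

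(a) If $(C,A)$ is detectable, then the LMI
$$P\succ0,\qquad\operatorname{He}(PU^\top AU+YCU)\prec0\tag{21}$$
is feasible. The conclusion of Theorem 1 holds with $\theta=1$ and $F=P^{-1}Y$.

(b) If $(C,A)$ is observable, then every rate $\lambda\in(0,\alpha_1)$ is attained in (19) with $W_i=I_n$, $\theta=1$, and a suitable $F$.

(c) If $(C,A)$ is not detectable, no observers achieve (4) for all initial conditions.

*Proof.* (a) Let $U^\top AUz=sz$ and $CUz=0$ for some complex $z\ne0$. By (5), $\operatorname{Im}W_i$ is invariant under $A+L_iC_i$. Hence $AUz=(A+L_iC_i)Uz$ lies in the complexification of every $\operatorname{Im}W_i$. It follows that $AUz=UU^\top AUz=sUz$, and detectability gives $\operatorname{Re}s<0$. Thus $(CU,U^\top AU)$ is detectable. So (21) is feasible, and the resulting $A_F$ is Hurwitz.

Choose $\alpha\in(0,\alpha_1)$ such that $A_F+\alpha I$ is Hurwitz. With $\theta=1$, the second equation of (18) is $\dot q=A_Fq$. The first is the state-feedback loop with a perturbation bounded by a constant times $\|q\|$. The comparison argument leading to (20), with $(\alpha_1,\alpha)$ in place of $(\alpha,\lambda)$, shows that $x$ also decays at rate $\alpha$, uniformly over $\mathcal H$. This is Assumption 2.

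(b) With $W_i=U=I_n$ there are no matrices $\bar A_i$, and the spectrum of $A_F=A+FC$ can be assigned. Hence any $\alpha\in(\lambda,\alpha_1)$ is available in (a).

(c) There is a real unobservable vector $z$ with $\mathrm e^{At}z\not\to0$. Adding $\mathrm e^{At}z$ to a plant trajectory changes no measurement, estimate, or input. The two trajectories cannot both tend to zero. ∎

The family $\mathcal H$ affects this design only through the choice of $\varepsilon$ and $\rho$, for which the three numbers $\ell$, $k_1$, and $\alpha_1$ suffice. No common Lyapunov function and no bilinear search are needed.

## V. Examples and Limitations

### A. Time-Invariant Observers

Let $b_1,b_2$ be the columns of $I_2$. Take $N=10$ and
$$A=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\qquad B_i=Z_i=I_2,\qquad C_i=b_1^\top,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.\tag{22}$$
Let $\mathcal H^\circ$ be the compact set of constant gains $u_i=H_i\hat x_i$ such that $\|H_i\|\le10^5$ and $\sum_iH_i$ is within distance $1/4$ of $J$ or of $-J$.

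The matrices $A\pm J$ have trace $-1$, determinant $1$, and smallest singular value at least $1/\sqrt3$. Hence $A+\sum_iH_i$ has negative trace and positive determinant throughout $\mathcal H^\circ$, and it is Hurwitz.

Let $\mathbf G$ consist of the unweighted complete digraph and the digraphs obtained from it by deleting one arc. Take $W_i=U=I_2$, $\theta=1$, $F_1=-b_1$, and all other $F_i=0$. Then $A_F=-I_2$. By Corollary 2, one observer (8) works for all $H\in\mathcal H^\circ$ and all switching in $\mathbf G$.

Compare this with general LTI diffusive observers
$$\dot z_i=A_iz_i+E_iu_i+\Lambda_iy_i+G_i\sum_ja_{ij}(\hat x_j-\hat x_i),\qquad\hat x_i=O_iz_i+D_iy_i .\tag{23}$$
Their finite orders and their matrices are arbitrary and may differ between agents, but do not depend on $H$ or the graph. This class contains (6) and the scaled-input observer of [6].

**Theorem 2.** For the plant (22) and any observers (23), there is $H\in\mathcal H^\circ$ for which the closed-loop matrix is not Hurwitz on some fixed complete digraph with weights in $\{8/9,1\}$. For this $H$, the closed loop is not exponentially stable uniformly over switching in $\mathbf G$.

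*Proof.* For $l\in\mathbf N$, let $\mathcal G_l$ have the weights $a_{ij}=\omega_j$ for $i\ne j$, where $\omega_l=8/9$ and all other $\omega_j=1$. It is the average of the nine graphs in $\mathbf G$ that lack an arc leaving $l$. The closed-loop matrix is affine in the weights. By the Lie product formula, a uniform exponential bound under switching in $\mathbf G$ would also hold on $\mathcal G_l$. It therefore suffices to prove the first claim for one of the $\mathcal G_l$.

Suppose that the closed loop is Hurwitz for all $H\in\mathcal H^\circ$ and all $l$. On $\mathcal G_l$, the coupling signal of agent $i$ is $m-\Omega\hat x_i$, where $m=\sum_j\omega_j\hat x_j$ and $\Omega=89/9$. By compactness, adding a small multiple of the identity to each $A_i$ preserves all these Hurwitz properties. We may thus assume that every $\tilde A_i=A_i-\Omega G_iO_i$ is invertible.

Write $y=b_1^\top x$ and $\varsigma=\operatorname{col}(y,m)\in\mathbb R^3$. Solving $\dot z_i=0$ for $z_i$ gives
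$$\hat x_i=X_iu_i+Y_i\varsigma,\tag{24}$$
where $X_i\in\mathbb R^{2\times2}$ and $Y_i\in\mathbb R^{2\times3}$ depend on neither $H$ nor $l$.

*Step 1: at most three agents have $\|X_i\|\ge10^{-4}$.* Suppose that four do. For each of them, a singular value decomposition gives $H_i$ with $\|H_i\|\le10^4$ and a unit vector $p_i$ with $X_iH_ip_i=p_i$. Choose the gain of a fifth agent so that the gains sum to $J$, and set the others to zero. Then $H\in\mathcal H^\circ$.

On $\mathcal G_1$, choose four scalars $c_i$, not all zero, that solve the three scalar equations
$$\sum_i\omega_ic_ip_i=0,\qquad\sum_ic_ib_1^\top H_ip_i=0 .$$
Set $\hat x_i=c_ip_i$ for the four agents and $\hat x_i=0$ for the others. Set $y=0$ and $b_2^\top x=b_2^\top\sum_iH_i\hat x_i$. Then $\varsigma=0$, (24) holds, and $\dot x=0$. This is a nonzero equilibrium, which is a contradiction.

*Step 2: two gains that produce the same aggregate message.* Take a set $\mathbf I$ of seven agents with $\|X_i\|<10^{-4}$. Since $\mathbb R^{2\times3}$ has dimension six, there are scalars with
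$$\sum_{i\in\mathbf I}c_iX_iJY_i=0,\qquad\max_{i\in\mathbf I}|c_i|=1 .$$
Consider $S=\sum_{i\in\mathbf I}c_i/\omega_i$. Its values on a graph $\mathcal G_l$ with $l\notin\mathbf I$ and on one with $|c_l|=1$ differ by $1/8$. Fix one of these two graphs on which $|S|\ge1/16$.

Put $\beta_i=c_i/(\omega_iS)$ for $i\in\mathbf I$ and $\beta_i=0$ otherwise. Then
$$|\beta_i|\le18,\qquad\sum_i\beta_i=1,\qquad\sum_i\omega_i\beta_iX_iJY_i=0 .\tag{25}$$
Define $H_i^\pm=\pm\beta_iJ(I\pm\beta_iX_iJ)^{-1}$. Since $\|\beta_iX_iJ\|\le0.0018$,
$$\Big\|\sum_iH_i^\pm\mp J\Big\|\le7\cdot18\cdot\frac{0.0018}{1-0.0018}<\frac14 .$$
Thus $H^\pm\in\mathcal H^\circ$. Moreover, $I-X_iH_i^\pm=(I\pm\beta_iX_iJ)^{-1}$ has positive determinant, and (24) becomes
$$\hat x_i=(I\pm\beta_iX_iJ)Y_i\varsigma,\qquad u_i=\pm\beta_iJY_i\varsigma .$$

*Step 3: the determinants.* Write the equilibrium equations as a square linear system in $(x,z,\hat x,m)$, including the definitions of $\hat x$ and $m$. Eliminating $\hat x$ and $m$ leaves the closed-loop matrix $A_{\rm cl}^\pm$.

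Alternatively, eliminate $z$, then $\hat x$, and then $b_2^\top x$. The last unknown occurs only in the second plant equation, with coefficient $-1$. The remaining equations are $b_1^\top\sum_iu_i=0$ and $m-\sum_i\omega_i\hat x_i=0$. By (25), their coefficient matrix in $\varsigma$ is
$$\Gamma^\pm=\begin{bmatrix}\pm\, b_1^\top J\sum_i\beta_iY_i\\[2pt] [\,0\ \ I_2\,]-\sum_i\omega_iY_i\end{bmatrix}.$$
The Schur determinant formula gives
$$\det A_{\rm cl}^\pm=\iota\,\det\Gamma^\pm\prod_i\det\tilde A_i\,\det(I-X_iH_i^\pm),$$
where the sign $\iota$ depends only on the dimensions. Since $\det\Gamma^-=-\det\Gamma^+$, we obtain $\det A_{\rm cl}^+\det A_{\rm cl}^-\le0$. Real Hurwitz matrices of the same size have nonzero determinants of the same sign, so this is a contradiction. ∎

Theorem 1 therefore cannot be obtained by retuning (6) or by adding LTI dynamics to it.

### B. Communication Outages

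Theorem 1 allows outages only of length $T\le1/\rho$, where $\rho$ depends on the policy family. Some restriction of this kind is unavoidable.

Take $N=3$ and $\dot x=x+u_1+u_2$, with $y_1=y_2=0$ and $y_3=x$. For $T\in(0,1]$, let the graph be empty on the intervals $[2l,2l+T)$, $l=0,1,\dots$, and complete otherwise. Assumption 1 holds with $\underline a=1$ and this $T$.

Let $\mathcal H_T$ consist of the policies $u_i=-(3/T)s_i(t)\hat x_i$, $i=1,2$, defined as follows. The pair $(s_1,s_2)$ vanishes outside the outages. On each outage it equals one of $(1,0)$, $(0,1)$, and $(1,1)$. Under state feedback, each period multiplies $x$ by at most $\mathrm e^{-1}$. The hypothesis of Corollary 2 thus holds with $k_1=\mathrm e^6$, $\alpha_1=1/2$, and $\ell=3/T$.

**Proposition 2.** Consider any deterministic observers whose estimates and messages depend causally on the local input, the local output, and the messages received, and for which the closed loop is well posed. They may be nonlinear and time-varying, with messages of any size. For every initial condition with $x(0)\ne0$, some policy in $\mathcal H_T$ makes $x$ unbounded.

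*Proof.* Fix the history up to time $2l$. During the next outage, $u_i$ depends only on that history and on $s_i$, and it vanishes if $s_i=0$. Hence
$$x(2l+2)=\mathrm e^2x(2l)+s_1d_1+s_2d_2,$$
with $d_1,d_2$ independent of $(s_1,s_2)$. The three possible values satisfy $x_{10}+x_{01}-x_{11}=\mathrm e^2x(2l)$. One of them has modulus at least $(\mathrm e^2/3)|x(2l)|$. Choosing it in every period proves the claim, because $\mathrm e^2>3$. ∎

In this example, the tolerable outage length must shrink at least as fast as $3/\ell$. We do not claim that (11) attains this order.

## VI. Conclusions

A private buffer and an unsynchronized timer extend the convergence theorem of [1] to unknown switching digraphs that are strongly connected apart from sufficiently short outages. Only state estimates are exchanged. For uniformly globally Lipschitz policies that are uniformly exponentially stabilizing under state feedback, joint detectability is necessary and sufficient. LTI diffusive observers cannot provide this guarantee at any order. The smallest sufficient consensus gain, the longest tolerable outage, and the effect of communication delays remain open.
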